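\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Achievability Proof for Half-Duplex Cooperation with Slot-by-Slot Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the achievable rate region of Abu Al Haija and Vu for two half-duplex users who cooperate to reach one destination over a discrete memoryless channel. Earlier proofs decode three time slots jointly and then apply Fourier--Motzkin elimination. Ours needs neither step. The messages are cut at explicit lengths and the slots are decoded one at a time, so the error analysis reduces to one standard packing bound, which we also prove. The region in its split-rate form is obtained with the original order of the slots. Its six-inequality form contains further points, which the earlier arguments miss. We reach these too by letting either user transmit first, and an example shows that this freedom is necessary in general. The proof also covers the Gaussian channel.
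\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ooperation} lets the users of a multiple access channel (MAC) turn parts of their separate messages into a message that they send together. Slepian and Wolf \cite{sw} found the capacity region when a common message is given in advance. Willems \cite{willems} reduced coding with conferencing encoders to that case by having each user share as many bits as its conference link allows. For noisy links between the users, Willems, van der Meulen and Schalkwijk \cite{wms} obtained an achievable region by block Markov coding. When only one user has a message, the model becomes the relay channel, for which Cover and El Gamal \cite{ceg} developed decode-forward relaying.

A half-duplex user must divide its time between listening and transmitting. H{\o}st-Madsen and Zhang \cite{hz} studied relays of this kind. Abu Al Haija and Vu \cite{av} gave an achievable region for the half-duplex cooperative MAC using three time slots. Their destination decodes six message parts jointly from all three slots. The analysis lists twenty error events, bounds them by error exponents, and ends with Fourier--Motzkin elimination. The simplest later proof that we know is for the decode-forward scheme in \cite[Sec.~IV]{av2}, also used in \cite{av3}. It has four message parts and independent codebooks in the three slots, but it retains both the joint decoder and the elimination. Decoding the slots separately, from last to first, is examined in \cite[Sec.~III-B]{av2} and found to lose rate for a fixed input distribution.

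In this paper, we obtain the whole region of \cite{av} by separate decoding. The loss found in \cite{av2} comes from the correlation between the inputs of the first two slots and the auxiliary variables of the third. This correlation enters none of the final rate bounds, so it can be dropped. We then treat the bits shared by the users as a queue. In each of the first two slots, one user adds as many bits as its partner can decode, and as many bits as the direct link can carry are taken off. The rest form a common message for the third slot. The first two slots are thus reliable by construction, and the third is an ordinary MAC with common message. No error event involves two slots, and there are no free rates to eliminate.

The components are classical. The split into public and private bits is that of \cite{willems}, and the third slot uses the code of \cite{sw}. Resolving a codeword after part of its index has arrived later is the binning idea of \cite{ceg}, in the form known as multiplexing coding (see, e.g., \cite{aoj}). Independent codebooks and the reverse decoding order each appear in \cite{av2}, in different schemes. Our contribution is the allocation of bits that makes these components yield the full region.

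Section~\ref{sec:model} fixes the model, and Section~\ref{sec:scheme} states and proves the theorem. Section~\ref{sec:gauss} treats Gaussian channels and Section~\ref{sec:concl} concludes. The packing bound is proved in the Appendix.

\section{Channel Model}\label{sec:model}

We use the model of \cite{av}. The alphabets are finite and the channel is memoryless. Each channel use is in one of three modes:
\begin{enumerate}
\item user 1 transmits and user 2 listens, with law $p(y,y_{12}|x_1)$;
\item user 2 transmits and user 1 listens, with law $p(y,y_{21}|x_2)$;
\item both users transmit, with law $p(y|x_1,x_2)$.
\end{enumerate}
The schedule of modes is part of the code and is fixed in advance. The inputs in the three modes are written $X_{10}$, $X_{20}$ and $(X_{13},X_{23})$, and the outputs at the destination are written $Y_1$, $Y_2$ and $Y_3$.

In a code of length $n$, user $k$ has one of $\lceil 2^{nR_k}\rceil$ messages. The two messages are uniform and independent. Each input is a function of the sender's message and of what it has heard so far. The pair $(R_1,R_2)$ is achievable if there are such codes for which the probability $P_e$ that the destination fails to recover the two messages tends to zero as $n\to\infty$. The achievable pairs and their limits form the capacity region, which is convex by time sharing. Logarithms have base 2.

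\section{A Slot-by-Slot Coding Scheme}\label{sec:scheme}

Fix durations $\alpha_1,\alpha_2,\alpha_3\ge0$ with sum 1. Slot $j$ consists of $\lfloor\alpha_jn\rfloor$ consecutive uses of mode $j$. The at most two remaining channel uses are ignored.

\subsection{Achievable Rate Region}

Fix a distribution
\begin{equation}\label{eq:dist}
p(x_{10},u)\,p(x_{20},v)\,p(x_{13}|u,v)\,p(x_{23}|u,v)
\end{equation}
and put $S=(U,V)$. The information that the three slots carry to the destination is
\begin{gather*}
D_1=\alpha_1I(X_{10};Y_1),\qquad D_2=\alpha_2I(X_{20};Y_2),\\
D_3=\alpha_3I(X_{13},X_{23};Y_3).
\end{gather*}
With the numbering of \cite{av}, let
\begin{align*}
I_2&=\alpha_1I(X_{10};Y_{12}),\qquad I_4=\alpha_2I(X_{20};Y_{21}),\\
I_5&=\alpha_3I(X_{13};Y_3|S,X_{23}),\\
I_6&=\alpha_3I(X_{23};Y_3|S,X_{13}),\\
I_7&=\alpha_3I(X_{13},X_{23};Y_3|S),\\
I_8&=D_1+\alpha_3I(X_{13},X_{23};Y_3|V),\\
I_9&=D_2+\alpha_3I(X_{13},X_{23};Y_3|U),\\
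I_{10}&=D_1+D_2+D_3.
\end{align*}

\begin{theorem}\label{thm:main}
For all durations and all distributions \eqref{eq:dist}, the capacity region contains every nonnegative pair satisfying
\begin{subequations}\label{eq:region}
\begin{align}
R_1&\le I_2+I_5,\label{eq:a}\\
R_2&\le I_4+I_6,\label{eq:b}\\
R_1+R_2&\le I_2+I_4+I_7,\label{eq:c}\\
R_1+R_2&\le\min(I_4+I_8,\;I_2+I_9,\;I_{10}).\label{eq:d}
\end{align}
\end{subequations}
Hence it contains the convex closure of all these pairs. A pair satisfying \eqref{eq:region} is approached by three-slot codes with the given durations. The slots are in the order $(1,2,3)$ if $R_2\le D_2+D_3$, and in the order $(2,1,3)$ otherwise.
\end{theorem}

The six inequalities \eqref{eq:region} are those of \cite[Eq.~(4)]{av}. Remark~\ref{rem:split} below derives the split-rate form \cite[Eq.~(2)]{av}.

To begin the proof, suppose that $R_2>D_2+D_3$. Then $R_1+R_2\le I_{10}$ gives $R_1<D_1\le D_1+D_3$. Since \eqref{eq:region} is symmetric in the users, we may exchange their names if necessary and assume $R_2\le D_2+D_3$. By data processing, $I_9\le D_2+D_3$. Our assumption and the last two bounds in \eqref{eq:d} therefore give
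\begin{equation}\label{eq:key}
\max(0,\,R_1-I_2,\,R_1-D_1)+R_2\le D_2+D_3.
\end{equation}
The rest of the proof uses only \eqref{eq:a}--\eqref{eq:c} and \eqref{eq:key}, with the slots in the order $(1,2,3)$.

\subsection{Encoding Technique}

\subsubsection{Message splitting}
Fix $0<\theta<1$ and put $\nu=\theta n$. Let the message $w_k$ be a string of $\lfloor\nu R_k\rfloor$ bits, and write $|z|$ for the length of a string $z$. To \emph{cut} a string at $I$ is to write it as (head, tail), where the head is its first $\lceil\nu I\rceil$ bits, or the whole string if it is shorter. Either part may be empty. Make four cuts:
\begin{equation}\label{eq:cuts}
\begin{aligned}
w_1&=(w_{12},w_{13})&&\text{at }I_2,\\
w_2&=(w_{21},w_{23})&&\text{at }I_4,\\
w_{12}&=(d_1,r)&&\text{at }D_1,\\
(r,w_{21})&=(d_2,c)&&\text{at }D_2.
\end{aligned}
\end{equation}
The parts $w_{12},w_{21}$ are public and $w_{13},w_{23}$ are private. The queue holds $r$ after slot 1 and $c$ after slot 2.

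\subsubsection{Codebook generation}
Each codeword has the length of its slot and is drawn letter by letter. For all values of the indices, draw independently
\begin{itemize}
\item $\mathbf{x}_{10}(w_{12})$ from $p(x_{10})$, for slot 1;
\item $\mathbf{x}_{20}(r,w_{21})$ from $p(x_{20})$, for slot 2;
\item $\mathbf{s}(c)$ from $p(s)$, for slot 3.
\end{itemize}
Given $\mathbf{s}(c)$, draw all words $\mathbf{x}_{13}(c,w_{13})$ and $\mathbf{x}_{23}(c,w_{23})$ independently from $p(x_{13}|s)$ and $p(x_{23}|s)$, respectively.

\subsubsection{Encoding}
The users send the codewords shown in Table~\ref{tab:scheme}. Each computes $r$ and $c$ from its own public part and its estimate of the other public part. This is causal: user 2 estimates $w_{12}$ before slot 2, and user 1 estimates $w_{21}$ before slot 3.

\begin{table*}[t]
\caption{Transmissions and decisions. The destination works from right to left.}
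\label{tab:scheme}
\centering
\normalsize
\begin{tabular}{|l|c|c|c|}
\hline
&Slot 1&Slot 2&Slot 3\\
\hline
User 1&sends $\mathbf{x}_{10}(w_{12})=\mathbf{x}_{10}(d_1,r)$&decodes $w_{21}$, knowing $r$&sends $\mathbf{x}_{13}(c,w_{13})$\\
\hline
User 2&decodes $w_{12}$&sends $\mathbf{x}_{20}(r,w_{21})=\mathbf{x}_{20}(d_2,c)$&sends $\mathbf{x}_{23}(c,w_{23})$\\
\hline
Destination&decodes $d_1$, knowing $r$&decodes $d_2$, knowing $c$&decodes $(c,w_{13},w_{23})$\\
\hline
\end{tabular}
\end{table*}

\subsection{Decoding Technique}

Every decision is made by maximum likelihood from the output of one slot, among the indices that agree with the bits already known.

\subsubsection{Decoding at each user}
User 2 decodes $w_{12}$ from $\mathbf{Y}_{12}$. User 1, which knows $r$, decodes $w_{21}$ from $\mathbf{Y}_{21}$.

\subsubsection{Decoding at the destination}
The destination first decodes $(c,w_{13},w_{23})$ from $\mathbf{Y}_3$. Knowing $c$, it decodes $d_2$ from $\mathbf{Y}_2$ and so obtains $(r,w_{21})=(d_2,c)$. Knowing $r$, it decodes $d_1$ from $\mathbf{Y}_1$ and so obtains $w_{12}=(d_1,r)$. It now has both messages.

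\subsection{Error Analysis}

We use the following form of the standard packing lemma \cite{ek}. The variable $T$ stands for whatever a wrong codeword shares with the transmitted one.

\begin{lemma}\label{lem:pack}
Let $(\mathbf{T},\mathbf{X},\mathbf{Y})$ consist of $\lfloor\alpha n\rfloor$ independent copies of $(T,X,Y)\sim p(t,x)Q(y|x)$, and put $I=\alpha I(X;Y|T)$. Given $(\mathbf{T},\mathbf{X},\mathbf{Y})$, let each of $\mathbf{X}'_1,\dots,\mathbf{X}'_M$ have the law $\prod_ip(x_i|T_i)$. If $M<2^{\lceil\theta nI\rceil}$ for a fixed $\theta\in(0,1)$, then as $n\to\infty$,
\[
P\bigl[Q(\mathbf{Y}|\mathbf{X}'_j)\ge Q(\mathbf{Y}|\mathbf{X})\text{ for some }j\bigr]\to0.
\]
\end{lemma}

Fix the messages and average over the codebooks. Consider an ideal system in which every transmission and decision uses true values in place of earlier estimates. The real and ideal systems agree until the first wrong decision. It is therefore enough to show that each of the five decisions in Table~\ref{tab:scheme} is reliable in the ideal system.

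\subsubsection{Slots 1 and 2}
The four unknowns $w_{12},w_{21},d_1,d_2$ are the four heads in \eqref{eq:cuts}. Each was cut at the value $I$ of the link over which it is decoded. Thus each decision has fewer than $2^{\lceil\nu I\rceil}$ wrong candidates, whose codewords are independent of the transmitted word and the output. Lemma~\ref{lem:pack} applies with $T$ constant.

\subsubsection{Slot 3}
Take $X=(X_{13},X_{23})$. The wrong candidates for $(c,w_{13},w_{23})$ fall into four classes. A string can be wrong only if it is nonempty, and a nonempty tail has a head of full length.
\begin{itemize}
\item \emph{Only $w_{13}$ is wrong.} Take $T=(S,X_{23})$. By \eqref{eq:a},
\[|w_{13}|\le\nu(R_1-I_2)\le\nu I_5.\]
\item \emph{Only $w_{23}$ is wrong.} Take $T=(S,X_{13})$. By \eqref{eq:b},
\[|w_{23}|\le\nu(R_2-I_4)\le\nu I_6.\]
\item \emph{Both are wrong and $c$ is right.} Take $T=S$. By \eqref{eq:c},
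\[|w_{13}|+|w_{23}|\le\nu(R_1+R_2-I_2-I_4)\le\nu I_7.\]
\item \emph{The string $c$ is wrong.} Take $T$ constant. Here $|d_2|=\lceil\nu D_2\rceil$, while $|d_1|=\min(|w_1|,\lceil\nu I_2\rceil,\lceil\nu D_1\rceil)$. By \eqref{eq:key},
\begin{align*}
&|c|+|w_{13}|+|w_{23}|\\
&\quad=(|w_1|-|d_1|)+(|w_2|-|d_2|)\\
&\quad\le\nu\max(0,R_1-I_2,R_1-D_1)+\nu(R_2-D_2)\\
&\quad\le\nu D_3.
\end{align*}
\end{itemize}
Each display has the form $\ell\le\nu\alpha_3I(X;Y_3|T)$, and the class has fewer than $2^\ell$ members. Because $X_{13}$ and $X_{23}$ are independent given $S$, the codeword pairs of these members have the conditional law required in Lemma~\ref{lem:pack}. Each class therefore causes an error with vanishing probability.

The resulting bound does not depend on the messages sent. For $0<\theta'<\theta$ and large $n$, keep $\lceil2^{n\theta'R_k}\rceil$ messages of user $k$ and choose a codebook no worse than the average. Then $P_e\to0$, so $\theta'(R_1,R_2)$ is achievable. Letting $\theta'$ and $\theta$ tend to 1 proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

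\begin{remark}[Split rates]\label{rem:split}
In \cite[Eq.~(2)]{av}, the region is given for six rates with $R_1=R_{10}+R_{12}+R_{13}$ and $R_2=R_{20}+R_{21}+R_{23}$. Its constraints include
\begin{align*}
R_{10}+R_{12}&\le I_2,&R_{20}+R_{21}&\le I_4,\\
R_{13}&\le I_5,&R_{23}&\le I_6,\\
R_{13}+R_{23}&\le I_7,&R_1+R_{23}&\le I_8,\\
R_2+R_{13}&\le I_9,&R_1+R_2&\le I_{10}.
\end{align*}
Each inequality in \eqref{eq:region} is a sum of some of these. They also give $R_2\le I_9\le D_2+D_3$. Theorem~\ref{thm:main} therefore covers every such tuple with the original order $(1,2,3)$.
\end{remark}

\begin{remark}[Order of the slots]\label{rem:order}
The eliminations in \cite{av} and \cite[Thm.~1]{av2} omit the bounds $R_1\le I_8$ and $R_2\le I_9$, which need not follow from \eqref{eq:region}. For example, take uniform binary inputs and $\alpha_1=\alpha_2=1/2$. Let $Y_1=Y_{12}=X_{10}$ and $Y_{21}=X_{20}$, and let $Y_2,Y_3$ be constant. Then $I_2=I_4=I_8=I_{10}=1/2$ and $I_9=0$, and the pair $(0,1/2)$ satisfies \eqref{eq:region}. In the order $(1,2,3)$, however, the destination's output is independent of $w_2$ for every code and all durations. So \eqref{eq:region} is not achievable in general if that order is imposed, as it is in \cite{av2}. The definition of a code in \cite[Sec.~II]{av} imposes no order, and under it Theorem~\ref{thm:main} gives all of \eqref{eq:region}.
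\end{remark}

\section{Gaussian Channels}\label{sec:gauss}

\subsection{Gaussian Channel Model}
Let
\begin{gather*}
Y_{12}=K_{12}X_{10}+Z_1,\qquad Y_{21}=K_{21}X_{20}+Z_2,\\
Y_1=K_{10}X_{10}+Z_{01},\qquad Y_2=K_{20}X_{20}+Z_{02},\\
Y_3=K_{10}X_{13}+K_{20}X_{23}+Z_{03},
\end{gather*}
with noises $Z_k\sim\mathcal N(0,N_k)$ and $Z_{0j}\sim\mathcal N(0,N_0)$ of positive variance. User $k$ may spend energy $nP_k$ in a block.

\subsection{Coding Scheme for the Gaussian Channel}
For $k=1,2$, take $X_{k0}\sim\mathcal N(0,\mu_k)$ and
\[
X_{k3}=\sqrt{P_{k3}}\,G_k+\beta_kU+\gamma_kV,
\]
where $G_1,G_2,U,V$ are independent standard normal variables and
\[
\alpha_k\mu_k+\alpha_3(P_{k3}+\beta_k^2+\gamma_k^2)\le P_k.
\]
Within each slot, these laws include those of \cite[Sec.~IV]{av}. Lemma~\ref{lem:pack} holds for densities, so only the energy constraint needs attention. Scale all inputs by a factor slightly below 1, and let a user fall silent if its next symbol would exceed its budget. By the law of large numbers, this adds an error event of vanishing probability in the ideal system. The expressions below are continuous in the powers, so the factor can then tend to 1.

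\subsection{Achievable Rate Region for the Gaussian Channel}
Put $C(x)=\frac12\log(1+x)$ and
\begin{align*}
A&=(K_{10}^2P_{13}+K_{20}^2P_{23})/N_0,\\
B_U&=(K_{10}\beta_1+K_{20}\beta_2)^2/N_0,\\
B_V&=(K_{10}\gamma_1+K_{20}\gamma_2)^2/N_0.
\end{align*}
The capacity region contains \eqref{eq:region} with
\begin{align*}
I_2&=\alpha_1C(K_{12}^2\mu_1/N_1),&I_4&=\alpha_2C(K_{21}^2\mu_2/N_2),\\
I_5&=\alpha_3C(K_{10}^2P_{13}/N_0),&I_6&=\alpha_3C(K_{20}^2P_{23}/N_0),\\
I_8&=D_1+\alpha_3C(A+B_U),&I_9&=D_2+\alpha_3C(A+B_V),\\
I_7&=\alpha_3C(A),&I_{10}&=D_1+D_2+D_3,
\end{align*}
where $D_k=\alpha_kC(K_{k0}^2\mu_k/N_0)$ for $k=1,2$ and $D_3=\alpha_3C(A+B_U+B_V)$. This is the Gaussian region of \cite{av}.

\begin{remark}
On this channel the order $(1,2,3)$ always suffices if the durations may change. Put $m=\min(I_2,D_1)$, so that \eqref{eq:d} gives $R_1+R_2\le m+D_2+D_3$. If $R_2>D_2+D_3$, then $R_1<m$. Keep a fraction $\lambda=R_1/m$ of slot 1 and give the remaining time to slot 3. Mix the law in slot 3, in proportion to the added time, with the law $S=X_{13}\sim p(x_{10})$, $X_{23}=0$, and include the mixture label in $S$. The average powers and $I_4,I_5,I_6,I_7,D_2$ are unchanged, and $\min(I_2,D_1)$ becomes $R_1$. By concavity of mutual information, $D_3$ grows by at least $(1-\lambda)D_1\ge m-R_1$. Hence \eqref{eq:key} holds for the new parameters. So do \eqref{eq:a}--\eqref{eq:c}, since the new $I_2$ is at least $R_1$ and $I_6\le I_7$.
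\end{remark}

\section{Conclusion}\label{sec:concl}

Four explicit cuts reduce the half-duplex cooperative region of \cite{av} to point-to-point decoding in the first two slots and a MAC with common message in the third. This removes joint decoding across slots and Fourier--Motzkin elimination from the proof. When either user may transmit first, the same argument gives the entire six-inequality region.

\appendices
\section{Proof of the Packing Lemma}

The argument is the usual random coding bound; see \cite{shannon,ppv}. If $I=0$, then $M=0$ and there is nothing to prove. Otherwise let $L=Q(\mathbf{Y}|\mathbf{X})/p(\mathbf{Y}|\mathbf{T})$. Given $(\mathbf{T},\mathbf{X},\mathbf{Y})$, the mean of $Q(\mathbf{Y}|\mathbf{X}'_j)$ is $p(\mathbf{Y}|\mathbf{T})$. By Markov's inequality and the union bound, the probability in Lemma~\ref{lem:pack} is at most
\[
E\bigl[\min(1,M/L)\bigr].
\]
By the law of large numbers, $n^{-1}\log L\to I$ in probability. Since $M<2^{\theta nI+1}$, we have $M/L\to0$ in probability, and the expectation tends to zero. The same proof applies when $Q$ is a density and $I(X;Y|T)$ is finite.\hfill$\blacksquare$

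\end{document}
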